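# Convex Multi-Task Learning of a Shared Hidden Layer: Nearly Matching Bounds for Semidefinite Methods with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Summary.** Argyriou, Evgeniou and Pontil showed that orthogonal features shared by many tasks can be learned by a convex program, and asked whether hierarchical or ICA-type features can be learned likewise. We determine, up to logarithmic factors, how much data semidefinite programs need when the tasks share a hidden layer of fixed width. There are $T$ binary tasks with $m$ examples each, inputs are standard Gaussian in $\mathbb R^d$, and the loss is the hinge loss. Let $k\ge2$ be the degree needed to approximate the task-specific heads in $L^1$ to the target accuracy. For $m$ above a constant, the threshold is $m^2T\approx d^k$. We attain it by imposing a partial transpose constraint on the learned feature matrix. Trace norm regularization needs $mT\gtrsim d^k$ with any kernel, if its predictors have bounded norm. Our lower bound on $m^2T$ uses no complexity assumption. It covers every polynomial-size semidefinite program in which the labels enter only through the objective, linearly, provided that its predictors have bounded norm and its guarantee holds for all near-minimizers. For the same programs we prove a polynomial gap from non-convex learning of ICA-type features.

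**Key words:** Kernels, Lower Bounds, Multi-Task Learning, Neural Networks, Semidefinite Programming.

## 1 Introduction

An early approach to learning related tasks trains one neural network per task and lets the networks share their hidden weights [5, 8]. This is economical in data but not convex. Argyriou, Evgeniou and Pontil [3] gave a convex alternative, which learns a positive semidefinite matrix $D$ describing the shared features. It amounts to trace norm regularization and can be used with any kernel. Their paper closes by asking whether hierarchical and ICA-type features also have convex formulations.

A useful answer must be quantitative, since a rich enough kernel learns any such model from enough data. We therefore ask how many tasks, and how many examples per task, the best convex formulation requires. We study tasks $f_t(x)=\psi_t(U^\top x)$, where $U$ is a shared first layer of fixed width and the heads $\psi_t$ are nonlinear. The inputs are Gaussian, and the binary labels follow arbitrary conditional laws.

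Let $k\ge2$ be the degree at which polynomials approximate the heads to the target accuracy. With at least a constant number of examples per task, the requirements are as follows. The first three rows are tight up to logarithmic factors, for predictors of bounded norm.

| Method | Data required |
|---|---|
| Each task alone, best kernel | $m\approx d^k$ |
| Trace norm regularization [3], best kernel | $mT\approx d^k$ |
| **Best polynomial-size semidefinite method (Section 2.3), fixed tolerance** | $\boldsymbol{m^2T\approx d^k}$ |
| Non-convex empirical risk minimization, Lipschitz heads | $mT=O(d)$ suffices |

The third row is the main result, and the others follow from more standard arguments. Our contributions are these:

- We give a convex method which reaches $m^2T\approx d^k$. It keeps the regularizer of [3] and also requires the partial transpose of $D$ to be positive semidefinite. This saves a factor of up to $m$ in the number of tasks.
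- We prove that no semidefinite method in our sense does better, even if its constraints depend arbitrarily on the training inputs. The bound concerns the test error of near-minimizers, so it does not presuppose an analysis by uniform convergence.
- For sparse ICA-type features with logarithmically many examples per task, we show that such methods need $d^{3-o(1)}$ tasks, while $O(d^2)$ suffice without convexity.

Section 2 sets up the problem and states the main theorem. Section 3 analyzes the new method and Section 4 proves the lower bound. Section 5 treats ICA-type features. Section 6 relates the results to earlier work, and two lemmas are proved in the appendices.

## 2 Learning a Shared Hidden Layer

### 2.1 Notation

We write $\mathbf S^s$ for the symmetric $s\times s$ matrices and $\mathbf S^s_+$ for the positive semidefinite ones. For a matrix $A$, we use $\|A\|$, $\|A\|_F$ and $A^+$ for its operator norm, Frobenius norm and pseudoinverse. The Euclidean norm of a vector or tensor is $|w|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$; for a random matrix it is applied to the Frobenius norm.

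Let $\nu$ be the standard Gaussian law on $\mathbb R^d$. For $T$-tuples of functions we put
$$\langle f,g\rangle=\frac1T\sum_{t=1}^T\int f_tg_t\,d\nu,\qquad \|f\|^2=\langle f,f\rangle .$$

The Hermite tensors $H_j(x)\in(\mathbb R^d)^{\otimes j}$ are the symmetric tensors with
$$e^{\langle u,x\rangle-|u|^2/2}=\sum_j\frac{\langle u^{\otimes j},H_j(x)\rangle}{j!}.$$
Different degrees are orthogonal, and $\mathbb E\langle w,H_j(x)\rangle^2\le j!\,|w|^2$, with equality for symmetric $w$. If $U^\top U=I$, then $H_j(U^\top x)=(U^\top)^{\otimes j}H_j(x)$.

The constant $C$ may change from line to line. It depends at most on the quantities $r,\Psi,k,\varepsilon$ introduced next.

### 2.2 Problem Formulation

Task $t$ has examples $(x_{ti},y_{ti})$, $i\le m$, with $x_{ti}\sim\nu$, $y_{ti}\in\{\pm1\}$ and $\mathbb E[y_{ti}\mid x_{ti}]=g_t(x_{ti})$. All examples are independent, and the functions $g_t:\mathbb R^d\to[-1,1]$ are arbitrary. The risk $R(f)$ is the expected hinge loss $(1-yf_t(x))_+$ averaged over the tasks, and $\hat R(f)$ is its empirical version. Note that
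$$R(f)\ge1-\langle f,g\rangle,\quad\text{with equality if }|f_t|\le1\text{ for all }t.\tag{1}$$

Fix $r$ and a nonempty family $\Psi=-\Psi$ of measurable heads $\psi:\mathbb R^r\to[-1,1]$. A head may itself be a network of any depth. The learner competes with the class
$$\mathcal F=\{f:\ f_t(x)=\psi_t(U^\top x),\ \psi_t\in\Psi,\ U\in\mathbb R^{d\times r},\ U^\top U=I\}.$$
The relevant measure of nonlinearity is
$$e_j=\sup_{\psi\in\Psi}\ \min_{\deg p\le j}\ \mathbb E|\psi(z)-p(z)|,\qquad z\sim N(0,I_r).$$
We fix an accuracy $\varepsilon$ and an integer $k\ge2$ such that
$$e_k<\varepsilon<e_{k-1}.\tag{2}$$
If $e_j\to0$, as for uniformly Lipschitz heads, such a $k$ exists for all but countably many $\varepsilon\in(0,e_1)$.

### 2.3 Semidefinite Methods

**Definition 1.** A *semidefinite method* of size $s$ and scale $B\ge1$ assigns three objects to every array of training inputs:

1. a nonempty compact set $\mathcal S=\mathcal L\cap\mathbf S^s_+$, where $\mathcal L$ is an affine subspace;
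2. an objective $J(Z,y)$, affine in $Z$ and affine in the label vector $y$, with values in $[0,1]$ on $\mathcal S\times\{\pm1\}^{mT}$;
3. an affine map $Z\mapsto f_Z$ into $T$-tuples of functions, with $\|f_Z\|\le B$ on $\mathcal S$.

For $\tau\in(0,1]$, a *$\tau$-minimizer* is a point $Z\in\mathcal S$ with $J(Z,y)\le\min_{\mathcal S}J(\cdot,y)+\tau$. The method *$(\varepsilon,\tau)$-learns* $\mathcal F$ if for every $g$, with probability at least $2/3$, all $\tau$-minimizers satisfy $R(f_Z)\le\inf_{\mathcal F}R+\varepsilon$.

The dependence on the inputs need only be measurable, and all selections below are made measurably.

Every function of one binary label is affine in it. Hence the definition covers empirical risk minimization with any semidefinite representable loss and penalty, once the slack variables are bounded and the objective is rescaled. In particular, it covers the kernel method of [3] with such a loss, at size polynomial in $mT$, even in an infinite-dimensional feature space.

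**Theorem 1.** *Assume standard Gaussian inputs, $k\ge2$ and (2). There is a constant $C$ such that the following hold for $d\ge C$.*

*(a) If $m\ge C$ and $m^2T\ge d^k\log^Cd$, then problem (5) below is a semidefinite method of size at most $C(d^k+mT)$ and scale at most $C$ which $(\varepsilon,1/C)$-learns $\mathcal F$.*

*(b) If a semidefinite method of size $s$ and scale $B$ $(\varepsilon,\tau)$-learns $\mathcal F$, then*
$$m^2T\ \ge\ \frac{\tau^{8k}\,d^k}{C\,B^4\log^{5k}(2sB/\tau)}.$$

Thus $m^2T\ge d^{k-o(1)}$ is necessary even at size $\exp(d^{o(1)})$, scale $d^{o(1)}$ and tolerance $d^{-o(1)}$.

The tolerance has a purpose. The exact optimum of a linear program can encode the output of any Boolean circuit applied to the labels, so a general bound for $\tau=0$ would be a circuit lower bound.

## 3 A Convex Problem with a Partial Transpose Constraint

This section proves Theorem 1(a). We use the predictors
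$$f_t(x)=\sum_{j=0}^k\langle w^{(j)}_t,H_j(x)\rangle,$$
and regularize each degree separately.

Put $\Lambda=\log(3dmT)$ and split each degree as $j=a+b+c$. We take $c=1$ if $j=k$ is odd and $m>d\Lambda$, and $c=0$ otherwise. Then $a=\lfloor(j-c)/2\rfloor$ and $b=\lceil(j-c)/2\rceil$.

The partial transpose on $\mathbb R^{d^a}\otimes\mathbb R^{d^b}$ is the linear map with $(A\otimes A')^\Gamma=A\otimes A'^\top$. Define
$$\mathcal D_j=\{D:\ D\succeq0,\ \operatorname{trace}D\le1,\ D^\Gamma\succeq0\},\tag{3}$$
$$\Omega_j(W)^2=\min_{D\in\mathcal D_j}\frac1T\sum_{t=1}^T\langle w_t,(D\otimes I_{d^c})^+w_t\rangle,\tag{4}$$
where each column $w_t$ must lie in the range of $D\otimes I_{d^c}$. For $c=0$ this is the regularizer of [3], except for the last constraint in (3). The method is
$$\min\Big\{\hat R(f):\ \Omega_j(W^{(j)})\le\beta\ \ (0\le j\le k),\quad \frac1{mT}\sum_{t,i}\sum_{y=\pm1}(1-yf_t(x_{ti}))_+\le40\Big\},\tag{5}$$
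where $\beta$ depends only on $r$ and $k$. The final constraint serves only to normalize the objective.

The next proposition shows what the partial transpose achieves. Let $\sigma_{ti}$ be independent random signs.

**Proposition 1.** *Let $\xi_t=\sum_i\sigma_{ti}H_j(x_{ti})$ and $Q_j=\max_{D\in\mathcal D_j}\sum_t\langle\xi_t,(D\otimes I_{d^c})\xi_t\rangle$. Then*
$$\mathbb EQ_j\le CmTd^c+\Lambda^C\big(d^j+m\sqrt{Td^j}+md^{\,b+c/2}\big).$$

For comparison, the trace norm allows $D$ to align with the noise of one task, which already contributes $|\xi_t|^2\approx md^j$.

We use two matrix moment inequalities [9, Theorem A.1]. Let $A_1,\dots,A_n$ be independent matrices with at most $N$ rows and columns. Let $\ell\ge2\log(3nN)$ and write $[A]=(\mathbb E\|A\|^\ell)^{1/\ell}$. If the $A_i$ are positive semidefinite, then
$$\Big[\sum A_i\Big]\le2\Big\|\sum\mathbb EA_i\Big\|+C\ell\max_i[A_i].\tag{6}$$
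If each $A_i$ has the same law as $-A_i$, then
$$\Big[\sum A_i\Big]\le C\ell\Big(\Big\|\sum\mathbb EA_iA_i^\top\Big\|^{1/2}+\Big\|\sum\mathbb EA_i^\top A_i\Big\|^{1/2}+\max_i[A_i]\Big).\tag{7}$$
The rectangular case follows by Hermitian dilation. Here and below, a maximum of $n$ terms is moved outside an $L^\ell$ norm at the cost of a factor $n^{1/\ell}\le e$.

*Proof of Proposition 1.* For $j=0$ we have $\mathbb EQ_0=mT$. Let $j\ge1$ and take $\ell=C\Lambda$.

*Reduction to product tensors.* Let $x^1,\dots,x^j$ be independent standard Gaussian vectors and put $x=j^{-1/2}\sum_lx^l$. Then
$$H_j(x)=j^{j/2}\,\mathbb E[x^1\otimes\dots\otimes x^j\mid x].\tag{8}$$
Indeed, both sides integrate against $e^{\langle u,x\rangle-|u|^2/2}$ to give $u^{\otimes j}$.

The function $Q_j$ is convex and homogeneous of degree two in $(\xi_t)$. By Jensen's inequality, we lose at most a factor $j^j$ on replacing $\xi_t$ by $\sum_i\sigma_{ti}\,p_{ti}\otimes q_{ti}\otimes z_{ti}$. Here $p,q,z$ are tensor products of $a,b,c$ independent standard Gaussian vectors, an empty product being $1$. Each has the identity as its second moment matrix. The norm of one Gaussian vector has $L^h$ norm at most $\sqrt{hd}$ for $h\ge2$.

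After this replacement, the quadratic form is
$$\sum_t\sum_{i,i'}\sigma_{ti}\sigma_{ti'}\langle z_{ti},z_{ti'}\rangle\,\langle p_{ti}\otimes q_{ti},\,D(p_{ti'}\otimes q_{ti'})\rangle.$$

*Terms with $i=i'$.* Their sum is at most $\|\sum_{t,i}v_{ti}v_{ti}^\top\|$, where $v=|z|\,p\otimes q$. We have $\mathbb Evv^\top=d^cI$ and $[vv^\top]\le\Lambda^Cd^j$. By (6), the expected contribution is at most $2mTd^c+\Lambda^Cd^j$.

*Terms with $i\ne i'$.* The definition of $\Gamma$ gives
$$\langle p\otimes q,D(p'\otimes q')\rangle=\big\langle D^\Gamma,\,(p\otimes q')(p'\otimes q)^\top\big\rangle.$$
Up to a fixed permutation of columns, the last matrix is $M\otimes M'^\top$, where $M=pq^\top$ and $M'=p'q'^\top$. By (3), $D^\Gamma$ has trace norm at most one. So these terms sum to at most
$$\Big\|\sum_t\sum_{i\ne i'}\sigma_{ti}\sigma_{ti'}\langle z_{ti},z_{ti'}\rangle\,M_{ti}\otimes M_{ti'}^\top\Big\|.$$
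The matrix inside is four times the average of $\sum_tY_t$ over all subsets $\mathcal I\subseteq\{1,\dots,m\}$, where
$$Y_t=\sum_{i\in\mathcal I,\ i'\notin\mathcal I}\sigma_{ti}\sigma_{ti'}\langle z_{ti},z_{ti'}\rangle\,M_{ti}\otimes M_{ti'}^\top.$$
Fix $\mathcal I$. The $Y_t$ are independent and symmetric in law. We have $\mathbb EMM^\top=d^bI$, $\mathbb EM^\top M=d^aI$ and $\mathbb E\langle z,z'\rangle^2=d^c$. The signs remove all cross terms, so
$$\mathbb EY_tY_t^\top\preceq m^2d^jI,\qquad\mathbb EY_t^\top Y_t\preceq m^2d^jI.$$

It remains to bound $[Y_t]$, and we drop the index $t$. For at most $m$ deterministic matrices $A_i$, inequality (7) and $a\le b$ give
$$\Big[\sum_i\sigma_iM_i\otimes A_i\Big]\le\Lambda^C\mu\max_i\|A_i\|,\qquad\mu=\sqrt{md^b}+d^{(a+b)/2}.\tag{9}$$
The same holds with $M_i^\top$ in place of $M_i$.

Write $Y=\sum_{i\in\mathcal I}\sigma_iM_i\otimes A_i$, where $A_i=\sum_{i'\notin\mathcal I}\sigma_{i'}\langle z_i,z_{i'}\rangle M_{i'}^\top$. Condition on all the $z$'s and apply (9) with scalar coefficients. Since $\|\langle z,z'\rangle\|_\ell\le(\ell^2d)^{c/2}$, we get $[A_i]\le\Lambda^C\mu d^{c/2}$. The family $(A_i)$ is independent of $(\sigma_i,M_i)_{i\in\mathcal I}$, so a second application gives
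$$[Y]\le\Lambda^C\mu^2d^{c/2}\le\Lambda^C\big(md^{\,b+c/2}+d^j\big).$$
Applying (7) to $\sum_tY_t$ completes the proof. □

*Proof of Theorem 1(a).* We first put (5) in the form of Definition 1. The constraint $\Omega_j(W)\le\beta$ says that, for some $D\in\mathcal D_j$ and $E\in\mathbf S^T$,
$$\begin{pmatrix}D\otimes I&W\\W^\top&E\end{pmatrix}\succeq0,\qquad\operatorname{trace}E\le\beta^2T.$$
Introduce slacks $v^\pm_{ti}\ge\max\{0,1\mp f_t(x_{ti})\}$ whose total is at most $40mT$, and set $J=(40mT)^{-1}\sum_{t,i}v_{ti}^{y_{ti}}$. Placing all constraints on one block diagonal gives a compact feasible set of the stated size. Since $D\preceq I$, every feasible predictor has $\|f\|^2\le\beta^2\sum_{j\le k}j!$.

Next we construct a good feasible point. Put $\zeta=(\varepsilon-e_k)/3$ and choose $f^\circ\in\mathcal F$, with first layer $U$, whose risk is within $\zeta$ of the infimum. Replace each head by a best $L^1$ approximant of degree at most $k$. The resulting tuple $f^*$ has $R(f^*)\le R(f^\circ)+e_k$.

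The approximants have $L^1$ norm at most $2$ and lie in a space of fixed dimension, so their $L^2$ norms are bounded in terms of $r$ and $k$. Hence the tensors $w_t^{(j)}$ of $f^*$ are bounded, and they lie in the range of $U^{\otimes j}$. The matrix $D=(UU^\top/r)^{\otimes(a+b)}$ equals its partial transpose and belongs to $\mathcal D_j$. It shows that $\Omega_j\le\beta$ for a suitable $\beta$. The average in the last constraint of (5) has mean at most $4$ at $f^*$, because $(1-u)_++(1+u)_+\le2+|u|$. So $f^*$ is feasible with probability at least $0.9$.

Let $\mathfrak R=\mathbb E\sup|(mT)^{-1}\sum_{t,i}\sigma_{ti}f_t(x_{ti})|$, the supremum being over all $f$ with $\Omega_j\le\beta$ for every $j$. Symmetrization and contraction give $\mathbb E\sup|R-\hat R|\le4\mathfrak R$ on this class. By Markov's inequality, with probability at least $0.8$ every $\tau$-minimizer satisfies
$$R(f_Z)\le\inf_{\mathcal F}R+e_k+\zeta+40\tau+80\,\mathfrak R.\tag{10}$$
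By (4) and the Cauchy–Schwarz inequality, $\mathfrak R\le\beta\sum_j\big(\mathbb EQ_j/(m^2T)\big)^{1/2}$.

For any prescribed $C_1$, the hypothesis with $C$ large enough implies $m^2T\ge d^k\Lambda^{C_1}$. Proposition 1 then gives
$$\frac{\mathbb EQ_j}{m^2T}\le\frac{Cd^c}m+\Lambda^C\Big(2\Lambda^{-C_1/2}+\frac{d^{\,b+c/2}}{mT}\Big),$$
with the constants of that proposition, which do not depend on $C_1$.

If $b+c/2\le k/2$, we use $mT\ge m\sqrt T\ge d^{k/2}\Lambda^{C_1/2}$. In the only remaining case, $j=k\ge3$ is odd, $c=0$ and $m\le d\Lambda$. Then $mT\ge d^{k-1}\Lambda^{C_1-1}$, while $b=(k+1)/2\le k-1$.

For large $C_1$ we conclude that $\mathfrak R\le C(m^{-1/2}+\Lambda^{-1/2})$. Taking $m$, $d$ and $1/\tau$ above a constant makes each of the last two terms in (10) at most $\zeta$. □

## 4 A Lower Bound for All Semidefinite Methods

### 4.1 Comparing Two Environments

A function on a finite product probability space has *degree at most $K$* if it is a sum of functions of at most $K$ coordinates each. Equivalently, its orthogonal (Efron–Stein) decomposition $F=\sum_SF_S$ has no terms with $|S|>K$. Put $N_\rho F=\sum_S\rho^{|S|}F_S$. For $\rho\in[0,1]$, this operator averages $F$ after resampling each coordinate independently with probability $1-\rho$.

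An *environment* is a law for $g$, independent of the inputs. Consider two environments $\mathbb P$ and $\mathbb P_0$. Draw $m+2$ examples per task, of which the method sees the first $m$.

We group the examples into blocks, which will be either single examples or whole tasks. We assume that under $\mathbb P_0$ the blocks are independent and every label pattern has positive conditional probability. The degree of a function of the data means its degree in the label blocks when the inputs are held fixed. Define
$$\alpha_K=\sup\{|\mathbb Eq-\mathbb E_0q|:\ \deg q\le K,\ \mathbb E_0q^2\le1\},\qquad\kappa^2=\sup_f\mathbb E_0\langle f,g\rangle^2.$$
The last supremum is over all rules which map the training data to a tuple with $\|f\|\le1$. If $L$ is the likelihood ratio of the data, then $\alpha_K^2=\sum_{1\le|S|\le K}\mathbb E_0L_S^2$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take a semidefinite method of size $s$ and scale $B$, let $\tau\in(0,1]$ and $\omega\in(0,1/2]$, and set $K=\lceil C\tau^{-8}\log^5(s/(\omega\tau))\rceil$. If $\alpha_K\le1$, then with $\mathbb P$-probability at least $0.9$ some $\tau$-minimizer satisfies*
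$$|\langle f_Z,g\rangle|\le CB(\kappa+\sqrt{\alpha_K}+\omega).$$

The proof needs two lemmas. The first adapts a result for the Boolean cube [2, Theorem 3.4] to general product spaces and the $L^4$ norm. Appendix A gives a full proof.

**Lemma 1.** *Let $P$ map a finite product probability space into $\mathbf S^s$, with $0\preceq P\preceq I$, and let $\eta,\omega\in(0,1/2]$. There is a function $G$ of degree at most $C\eta^{-4}\log^5(s/\omega)$, positive semidefinite at every point, with $\|G-N_{e^{-\eta}}P\|_4\le\omega$.*

The second lemma produces a near-minimizer which is almost a polynomial in the labels. Its two inequalities hold at every point, which is what allows us to change the law of the labels afterwards.

**Lemma 2.** *Fix the inputs and a product law on the label blocks, and let $0<\omega\le\eta\le1/2$. There are maps $\tilde Z(y)\in\mathcal S$, $\check Z(y)\in\mathcal L$ and $q(y),\delta(y)\ge0$ such that, for every $y$,*
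$$J(\tilde Z,y)-\min_{\mathcal S}J(\cdot,y)\le q,\qquad\|f_{\tilde Z}-f_{\check Z}\|\le2B\delta.$$
*Moreover, $\|q\|_2\le14\sqrt\eta$ and $\|\delta\|_4\le\omega$, and the functions $\check Z,q,\delta^2$ have degree at most $C\eta^{-4}\log^5(s/\omega)$.*

*Proof.* We may assume that $\mathcal S$ is not a single point. Restrict all matrices to the range of an element of maximal rank, and let $Z_0\succ0$ maximize the determinant on $\mathcal S$. Stationarity gives $\operatorname{trace}(Z_0^{-1}(Z-Z_0))=0$ on $\mathcal L$. After a congruence, we may therefore assume that $I\in\mathcal S$ and that $\operatorname{trace}Z=s$ on $\mathcal L$.

Let $\hat Z(y)$ be a minimizer. Since $I$ is strictly feasible, duality gives $P(y)\succeq0$ with
$$J(Z,y)-J(\hat Z(y),y)=\langle P(y),Z\rangle\qquad(Z\in\mathcal L).\tag{11}$$
Taking $Z=I$ shows that $\operatorname{trace}P\le1$. Put $\rho=e^{-\eta}$, $\bar P=N_\rho P$ and $\bar Z=N_\rho\hat Z\in\mathcal S$.

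For $Z\in\mathcal S$, the function $J(Z,\cdot)$ has degree at most one and values in $[0,1]$. So $N_\rho$ changes it by at most $1-\rho\le\eta$ at every point. With (11), this gives
$$J(Z,y)-J(Z',y)\le\langle\bar P(y),Z-Z'\rangle+2\eta\qquad(Z,Z'\in\mathcal S).\tag{12}$$
The same observation for $N_{\rho^2}$ gives $\mathbb E\langle\bar P,\bar Z\rangle=\mathbb E\langle N_{\rho^2}P,\hat Z\rangle\le2\eta$. Also $0\le\langle\bar P,\bar Z\rangle\le1$ by (11). Hence $\|\langle\bar P,\bar Z\rangle\|_2\le\sqrt{2\eta}$.

Apply Lemma 1 to $P$ and to $\hat Z/s$. We obtain positive semidefinite functions $G,G'$ of the stated degree with
$$\|G-\bar P\|_4\le\omega/s,\qquad\|G'-\bar Z\|_4\le\omega/s.$$
Let $\check Z$ be the pointwise orthogonal projection of $G'$ onto $\mathcal L$, and set
$$\delta=\|G'-\check Z\|_F\le\|G'-\bar Z\|_F,\qquad\tilde Z=\frac{\check Z+\delta I}{1+\delta}.$$
Then $\tilde Z\in\mathcal S$ and $\tilde Z\preceq G'+2\delta I$. The identity $f_{\check Z}-f_{\tilde Z}=\delta(f_{\tilde Z}-f_I)$ gives the second inequality of the lemma.

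Let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal L$. By (11), $\Pi P$ has degree at most one. Thus $\Delta=\Pi(G-\bar P)$ also has the stated degree, and $\|\Delta\|_4\le\omega/s$. For $Z'\in\mathcal S$ we have $\langle G,Z'\rangle\ge0$, and so
$$\langle\bar P,\tilde Z-Z'\rangle=\langle G-\Delta,\tilde Z-Z'\rangle\le\langle G,G'\rangle+2\delta\operatorname{trace}G+2s\|\Delta\|_F.$$
By (12), the first inequality of the lemma holds with
$$q=\langle G,G'\rangle+\eta(\operatorname{trace}G)^2+\frac{\delta^2+s^2\|\Delta\|_F^2}\eta+3\eta.$$
Hölder's inequality gives $\|\langle G,G'\rangle-\langle\bar P,\bar Z\rangle\|_2\le3\omega$, and we have $\|\operatorname{trace}G\|_4\le2$. Therefore $\|q\|_2\le\sqrt{2\eta}+12\eta\le14\sqrt\eta$. □

*Proof of Theorem 2.* For each array of training inputs, apply Lemma 2 to the conditional law of the training labels under $\mathbb P_0$. Use $\eta=(\tau/560)^2$ and accuracy $\min\{\omega,\eta\}$. Since $\alpha_K\le1$,
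$$\mathbb Eq\le28\sqrt\eta=\tau/20,\qquad\mathbb E\delta^2\le2\omega^2.$$
So $\tilde Z$ is a $\tau$-minimizer with $\mathbb P$-probability at least $0.95$.

The two spare examples turn test performance into a polynomial in the labels. Put
$$p_l=\frac1T\sum_ty_{t,m+l}\,f_{\check Z,t}(x_{t,m+l}),\qquad l=1,2.$$
In either environment, given $g$ and the training data, $p_1$ and $p_2$ are independent. Each has conditional mean $\langle f_{\check Z},g\rangle$ and conditional second moment at most $\|f_{\check Z}\|^2\le B^2(1+2\delta)^2$.

It follows that $\mathbb E_0(p_1p_2)^2\le(2B)^4$. The product $p_1p_2$ has degree at most $K$ if $C$ is large enough. Hence
$$\mathbb E\langle f_{\check Z},g\rangle^2\le\mathbb E_0\langle f_{\check Z},g\rangle^2+4B^2\alpha_K\le B^2(\kappa+2\omega)^2+4B^2\alpha_K.$$
In the last step we compared $f_{\check Z}$ with $f_{\tilde Z}$, whose norm is at most $B$. Making the same comparison under $\mathbb P$ gives
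$$\big(\mathbb E\langle f_{\tilde Z},g\rangle^2\big)^{1/2}\le B(\kappa+2\sqrt{\alpha_K}+5\omega).$$
Markov's inequality finishes the proof. □

### 4.2 A Hard Environment

*Proof of Theorem 1(b).* Put $\zeta=(e_{k-1}-\varepsilon)/2$. Some $\psi\in\Psi$ has $L^1$ distance greater than $\varepsilon+\zeta$ from the polynomials of degree less than $k$. By duality, there is $h:\mathbb R^r\to[-1,1]$ orthogonal to these polynomials with $\mathbb Eh\psi>\varepsilon+\zeta$.

Under $\mathbb P$, let $U$ be a uniformly random orthonormal frame, let $\sigma_t$ be independent signs, and set
$$g_t(x)=\sigma_t\,h(U^\top x).$$
The tuple $(\sigma_t\psi(U^\top x))_t$ belongs to $\mathcal F$. By (1),
$$R(f)\le\inf_{\mathcal F}R+\varepsilon\quad\Longrightarrow\quad\langle f,g\rangle>\zeta.\tag{13}$$
Under $\mathbb P_0$, let $g=0$. Then $\kappa=0$, and we take single examples as blocks.

For an independent copy $U'$, put $\chi=\int h(U^\top x)h(U'^\top x)\,d\nu$. Expand $h=\sum_{j\ge k}\langle\theta_j,H_j\rangle$ with symmetric $\theta_j$. Then
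$$|\chi|=\Big|\sum_{j\ge k}j!\,\langle\theta_j,(U^\top U')^{\otimes j}\theta_j\rangle\Big|\le\|U^\top U'\|^k.$$
Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, whose $L^p$ norm is at most $\sqrt{p/d}$ for $p\ge2$. Bounding the operator norm by the Frobenius norm gives
$$\|\chi\|_p\le(r^2kp/d)^{k/2}.\tag{14}$$

The likelihood ratio is $L=\mathbb E_g\prod_{t,i}(1+y_{ti}g_t(x_{ti}))$. Its component $L_S$ vanishes unless $S$ contains an even number of examples from each task. In that case $\mathbb E_0L_S^2=\mathbb E\chi^{|S|}$. Such a set of size $2l$ is a union of $l$ within-task pairs, so there are at most $((m+2)^2T)^l$ of them. Therefore
$$\alpha_K^2\le\sum_{1\le l\le K/2}\vartheta^{\,l},\qquad\vartheta=9m^2T\Big(\frac{r^2kK}d\Big)^k.$$

Take $\omega=1/(C'B)$ and suppose that $\vartheta\le1/(C'B)^4$, where $C'$ is a large constant. Theorem 2 then gives, with probability at least $0.9$, a $\tau$-minimizer with $\langle f_Z,g\rangle\le\zeta$. By (13), the method does not $(\varepsilon,\tau)$-learn $\mathcal F$. A successful method thus has $\vartheta>1/(C'B)^4$, where $K\le C\tau^{-8}\log^5(2sB/\tau)$. This is the stated bound. □

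### 4.3 The Cost of the Representer Theorem

We now justify the remaining rows of the table. Call a rule *successful* if, for every $g$, its excess risk over $\mathcal F$ is at most $\varepsilon$ with probability at least $2/3$.

**Proposition 2.** *Make the assumptions of Theorem 1.*

*(a) Suppose that a successful rule outputs $f$ with $\|f\|\le B$, and that each $f_t$ lies in a space $V_t\subset L^2(\nu)$ of dimension at most $N$ determined by the inputs. Then $N\ge d^k/(CB^4)$.*

*(b) Use the feature map $\varphi=(H_0,\dots,H_k)$. Minimizing $\hat R$ under a 2-norm constraint on each task is successful if $m\ge Cd^k$. Doing so under a trace norm constraint is successful if $m\ge C$ and $mT\ge d^k\log^Cd$.*

*(c) If the heads are uniformly Lipschitz, minimizing $\hat R$ over a suitable finite subset of $\mathcal F$ is successful if $m\ge C$ and $mT\ge Cd$.*

Part (a) applies with $N=m$ to independent kernel learning. By the representer theorem [3, Theorem 4], it applies with $N=mT$ to trace norm regularization with any kernel.

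*Proof.* (a) Use the environment above. Let $h_U=h(U^\top\cdot)$ and $\Sigma=\mathbb E\,h_U\otimes h_U$. The Hilbert–Schmidt norm of $\Sigma$ is $\|\chi\|_2$. Writing $\Pi_t$ for the projection onto $V_t$, we get
$$\mathbb E\langle f,g\rangle^2\le\frac{B^2}T\sum_t\mathbb E\operatorname{trace}(\Pi_t\Sigma)\le B^2\sqrt N\,\|\chi\|_2.$$
Now apply (13) and (14).

(b) The coefficient matrix of $f^*$ in Section 3 has bounded columns and bounded rank, so its trace norm is at most $C\sqrt T$. Put $\xi_t=\sum_i\sigma_{ti}\varphi(x_{ti})$. Then $\mathbb E\xi_t\xi_t^\top\preceq k!\,mI$. Moreover, (8) and (7) at exponent $2\ell$ give $[\xi_t\xi_t^\top]\le\Lambda^Cmd^k$.

The Rademacher average of the first class is at most $C\,\mathbb E|\xi_1|/m\le C\sqrt{d^k/m}$. By (6), that of the second is at most
$$C\Big(\frac{\mathbb E\|\sum_t\xi_t\xi_t^\top\|}{m^2T}\Big)^{1/2}\le C\Big(\frac1m+\frac{\Lambda^Cd^k}{mT}\Big)^{1/2}.$$
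We conclude as in (10).

(c) Covering the frames and the heads separately gives an $\varepsilon/2$-net of $\mathcal F$, in the task-averaged $L^1$ norm, of size $e^{C(d+T)}$. Apply Hoeffding's inequality and a union bound. □

## 5 Learning ICA-Type Features

The other model raised in [3] has sparse, non-Gaussian coefficients in a shared basis, as in [23]. We study its sparsest form,
$$\mathcal F_{\rm ICA}=\{f:\ f_t(x)=\langle a_t,U^\top x\rangle,\ U\in\mathbb R^{d\times d}\text{ orthogonal},\ |a_t|\le1,\ a_t\text{ has at most one nonzero entry}\}.$$
At constant accuracy this class has a net of size $e^{C(d^2+T\log d)}$, and its losses are sub-Gaussian. Hence non-convex empirical risk minimization succeeds when $m\ge C\log d$ and $mT\ge Cd^2$.

**Theorem 3.** *Let the inputs be standard Gaussian, and let $m$, $B$, $1/\tau$ and $\log s$ all be at most $d^{o(1)}$. A semidefinite method which $(0.1,\tau)$-learns $\mathcal F_{\rm ICA}$ needs $T\ge d^{3-o(1)}$ tasks.*

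The following estimate is proved in Appendix B.

**Lemma 3.** *Let $F(z)=(1+e^{-1}\sinh z)^n$ and $\Phi(O)=\sum_{a,b}(F(O_{ab})+F(-O_{ab}))$, where $O$ is a uniformly random $d\times d$ orthogonal matrix. If $K\ge2$, $n\ge2$ and $n^2K\le d$, then $\|\Phi-\mathbb E\Phi\|_K\le Cn^4K^2/d$.*

*Proof of Theorem 3.* Let $g_t(x)=\sin\langle w_t,x\rangle$, where $w_t=0$ with probability $1/2$. Under $\mathbb P$, the nonzero $w_t$ are independent uniform choices from $\{\pm u_1,\dots,\pm u_d\}$, for one uniformly random orthonormal basis $U$. Under $\mathbb P_0$, they are independent and uniform on the unit sphere. The blocks are the tasks.

Consider $f_t(x)=e^{-1/2}\langle w_t,x\rangle$. We have $(1-u)_+\le(1-u/2)^2$, and $\mathbb Ez\sin z=e^{-1/2}$ for $z\sim N(0,1)$. So this predictor has risk at most $1-3/(4e)$ on each nonzero task. With $\mathbb P$-probability at least $1/2$, at least half of the tasks are nonzero, and then
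$$\inf_{\mathcal F_{\rm ICA}}R\le0.87.\tag{15}$$

We next bound $\alpha_K$. Put $n=m+2$ and let $\pi_w=\prod_{i\le n}(1+y_i\sin\langle w,x_i\rangle)$. This is the density of one task with respect to Gaussian inputs and uniform labels. Write $(\cdot,\cdot)$ for the inner product under that reference law. For unit vectors, $(\pi_w,\pi_{w'})=F(\langle w,w'\rangle)$.

Given $U$, a task has density
$$\pi_U=\frac12+\frac1{4d}\sum_a(\pi_{u_a}+\pi_{-u_a}).$$
Under $\mathbb P_0$ its density is $\bar\pi=\mathbb E\pi_U\ge1/2$. For independent $U,U'$, rotation invariance gives
$$\chi:=(\pi_U-\bar\pi,\ \pi_{U'}-\bar\pi)=\frac{\Phi(U^\top U')-\mathbb E\Phi}{8d^2}.$$
The component $L_S$ is the average over $U$ of the product of $(\pi_U-\bar\pi)/\bar\pi$ over the tasks in $S$. Since $\bar\pi\ge1/2$, we have $\mathbb E_0L_S^2\le2^{|S|}\mathbb E\chi^{|S|}$. When $n^2K\le d$, Lemma 3 yields
$$\alpha_K^2\le\sum_{l=1}^K\big(CTm^4K^2/d^3\big)^l.\tag{16}$$

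To bound $\kappa$, work under $\mathbb P_0$. Let $\Sigma_t$ be the conditional expectation of $g_t\otimes g_t$ given the training data; it depends only on task $t$. If $\|f\|\le1$, then $\langle f,g\rangle^2\le T^{-1}\sum_t(\int\hat f_tg_t\,d\nu)^2$, where $\hat f_t$ is $f_t$ normalized in $L^2(\nu)$. Thus $\kappa^4\le\mathbb E_0\|\Sigma_1\|_{\rm HS}^2$.

The last quantity is the mean squared inner product of two conditionally independent posterior draws of $g_1$. Define the densities above for $m$ examples. As $\bar\pi\ge1/2$, the joint law of the two draws has density at most $2(\pi_w,\pi_{w'})\le2e^{m|\langle w,w'\rangle|}$ with respect to two prior draws. Their inner product is at most $|\langle w,w'\rangle|$ in absolute value. Since $m^2\le d$,
$$\kappa^4\le2\,\mathbb E\big[\langle w,w'\rangle^2e^{m|\langle w,w'\rangle|}\big]\le C/d.$$

Now suppose that $T\le d^{3-\gamma}$ for a fixed $\gamma>0$ and arbitrarily large $d$. Take $\omega=1/d$, so that $K=d^{o(1)}$. By (16) and Theorem 2, with probability at least $0.9$ some $\tau$-minimizer has $\langle f_Z,g\rangle=o(1)$, and hence risk at least $1-o(1)$. In view of (15), the method fails with probability at least $0.4$, a contradiction. □

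## 6 Discussion

For a shared hidden layer with Gaussian inputs, the resource that matters to a semidefinite method is $m^2T$, the number of pairs of examples within a task. The framework of [3] reaches this limit once $D$ is constrained by a partial transpose. A change of kernel cannot do the same, because the representer theorem confines the solution to $mT$ dimensions.

Existing analyses of trace norm multi-task learning [6, 20] concern shared linear subspaces of a given feature space. Applied to polynomial features, that approach leads to the second row of our table. For a single task, the exponent $k/2$ is familiar from single-index models [10], where $k$ is the generative exponent and the lower bounds concern statistical queries and low-degree tests. We know of no earlier determination of the trade-off between tasks and examples for convex methods in this model.

Unconditional lower bounds for general semidefinite relaxations are due to Lee, Raghavendra and Steurer [17], and exponential bounds appear in [2, 15]. Average-case bounds for linear programs are given in [7]. These works concern the optimal value of a relaxation, whereas Theorem 2 controls its solutions and their behavior on new examples. The principle that noise brings a positive semidefinite function close to a positive semidefinite polynomial is in [2], and we do not claim it.

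Several other tools are borrowed. Rearranging the square of a tensor before taking a spectral norm is standard in tensor PCA and tensor completion [4, 13]. The construction of hard labels by $L^1$ duality follows [11]. The quantity $\alpha_K$ comes from the low-degree method [16]. Proposition 2(a) is a dimension argument of the kind used in [14], and Proposition 2(c) follows the approach of [5]. The complex-analytic step in Appendix A is modeled on heat smoothing estimates [12, 19].

Several questions remain. Our constants depend on $r$ and $k$, and we have not treated growing widths, non-Gaussian inputs or convex programs without small semidefinite descriptions. Theorem 3 has no matching upper bound. Finally, the constraint on $D^\Gamma$ removes the closed-form update for $D$ used in [3], so an equally simple algorithm for (5) would be valuable.

## A Proof of Lemma 1

We first prove a scalar statement. If $|f|\le1$, $0<\theta\le1$ and $K\ge1$ is an integer, then some $p$ of degree at most $K$ satisfies
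$$\|N_{e^{-\theta}}f-p\|_8\le\exp\big(-K(\theta/10)^4\big).\tag{17}$$

By duality, it suffices to bound $\phi(\theta)$, where $\phi(w)=\mathbb E[u\,N_{e^{-w}}f]$. Here $\|u\|_{8/7}\le1$, and $u$ is orthogonal to all functions of degree at most $K$.

The operator $N_{e^{-w}}$ is a contraction on $L^2$ for $\operatorname{Re}w\ge0$ and on $L^\infty$ for $w\ge0$. By Stein's interpolation theorem, it is a contraction on $L^8$ for $|\arg w|\le\pi/8$ [21, Chapter III]. So $|\phi|\le1$ on this sector.

The sector contains the segment $\{8+iv:|v|\le\pi\}$, and $\phi$ is a polynomial in $e^{-w}$ divisible by $e^{-Kw}$. The Schwarz lemma gives
$$|\phi(w)|\le e^{-K(\operatorname{Re}w-8)}\qquad(\operatorname{Re}w\ge8).$$
Consider $\phi(w)\exp(K(w/10)^4)$ on the part of the sector with $|w|\le10$. On the two rays $w^4$ is imaginary, and on the arc $\operatorname{Re}w>9$. So the modulus of this function is at most one on the boundary. The maximum principle proves (17).

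Now let $n=\lceil\log(2s/\omega)\rceil$ and $N=N_{e^{-\eta/n}}$. Define
$$P_0=P,\qquad F_j=NP_j,\qquad P_{j+1}=4(F_j-F_j^2).$$
By induction, $0\preceq P_j\preceq I$ and $0\preceq F_j\preceq I$. Iterating the identity $NP_j=F_j^2+P_{j+1}/4$ gives
$$N_{e^{-\eta}}P=\sum_{j=0}^{n-1}4^{-j}N^{n-1-j}(F_j^2)+4^{-n}P_n.$$

Apply (17) to each entry of $P_j$. This gives symmetric $\tilde F_j$ of degree at most $\lceil(10n/\eta)^4\log(8s/\omega)\rceil$ with $\|\tilde F_j-F_j\|_8\le\omega/8$. Since $\|F_j\|\le1$ at every point,
$$\|\tilde F_j^2-F_j^2\|_4\le2(\omega/8)+(\omega/8)^2\le3\omega/8.$$
Set $G=\sum_{j<n}4^{-j}N^{n-1-j}(\tilde F_j^2)$. The operator $N$ preserves positive semidefiniteness, does not raise the degree and is a contraction on $L^4$. So $G$ is positive semidefinite and has the stated degree, and its error is at most $\frac43\cdot\frac{3\omega}8+4^{-n}\sqrt s\le\omega$. □

## B Proof of Lemma 3

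Let $\lambda$ be $F(z)+F(-z)$ minus its Taylor polynomial of degree two at the origin. Since $\sum_{a,b}O_{ab}^2=d$, the function $\Phi$ differs from $\Phi_1=\sum_{a,b}\lambda(O_{ab})$ by a constant.

For complex $|z|\le2$ we have $|F(z)|\le e^{n|z|}$. Cauchy's estimate on circles of radius $1/n$ gives $|F^{(4)}(z)|\le24e\,n^4e^{n|z|}$ on $[-1,1]$. As $\lambda$ vanishes to fourth order at the origin,
$$|\lambda'(z)|\le Cn^4|z|^3e^{n|z|}\qquad(-1\le z\le1).$$
We have $\|O_{11}\|_p\le\sqrt{p/d}$ and $\mathbb Ee^{v|O_{11}|}\le2e^{v^2/(2d)}$. Hölder's inequality and $n^2K\le d$ therefore give
$$\|\lambda'(O_{11})\|_K\le Cn^4(K/d)^{3/2}.$$

The function $\Phi_1$ is even in each entry, so we may take $O$ uniform on $SO(d)$. This group satisfies a logarithmic Sobolev inequality with constant $C/d$ [18, Chapter 5]. By [1], every smooth $\Phi_1$ then satisfies
$$\|\Phi_1-\mathbb E\Phi_1\|_K\le C\sqrt{K/d}\ \|\nabla\Phi_1\|_K\qquad(K\ge2).$$
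Minkowski's inequality gives $\|\nabla\Phi_1\|_K\le d\,\|\lambda'(O_{11})\|_K$, and the lemma follows. □

Standard facts used without comment, namely symmetrization, contraction, covering numbers and moments on the sphere, can be found in [22].
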